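\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathscr F}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{An Approximate Clarke Principle for Backward Stochastic Control Systems with Lipschitz Data, and the L\'evy Noises for Which It Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a multi-dimensional backward stochastic differential equation (BSDE) driven by a L\'evy process and an independent Brownian motion. The generator is only Lipschitz in the state, the running cost is locally Lipschitz with quadratic growth, the control domain is any Borel set, and the initial state is constrained to a closed set. We prove that Clarke's adjoint inclusion has solutions on the given probability space which satisfy the transversality condition exactly and Pontryagin's minimum condition up to an arbitrarily small error. This holds unless the whole noise is a compound Poisson process whose jump measure is not purely atomic. For every noise of that kind we give a counterexample. The error can be taken to be zero, for all noises, under additional hypotheses such as strict differentiability of the generator along the optimal trajectory. This contains the necessary condition of Tang and Zhang. Nonsmooth backward linear-quadratic (BLQ) problems serve as an application.
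\end{abstract}

\section{Introduction}

A maximum principle describes an optimal control through an adjoint equation, which is obtained by differentiating the coefficients of the system. For a backward system this asks for more than is needed to pose the problem. A Lipschitz generator is enough for well-posedness, and generators which model ambiguity or unequal borrowing and lending rates do have kinks.

BSDEs go back to Bismut \cite{Bi} in the linear case and to Pardoux and Peng \cite{PP} in the Lipschitz case. Jumps were added in \cite{TL,BBP}. Nualart and Schoutens \cite{NS} proved a representation theorem in terms of the Teugels martingales of a L\'evy process, and BSDEs driven by these martingales and a Brownian motion were solved in \cite{BEE}.

Tang and Zhang \cite{TZ} studied the control of such equations. Their necessary condition is the inequality $H_u(u-\bar u)\ge0$, proved for a convex control domain and coefficients which are continuously differentiable in state and control. Nonconvex domains were treated for Brownian BSDEs by Dokuchaev and Zhou \cite{DZ} and S.~Bahlali \cite{Ba}. Global principles for forward-backward systems can be found in \cite{Sh,Hu,HLW}, and a recent one for jump diffusions in \cite{MMT}. These works rest on Taylor expansions in the state.

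In deterministic control, differentiability was removed by Warga \cite{Wa} and Clarke \cite{Cl}. Clarke replaces the adjoint equation by an inclusion involving the generalized gradient of the Hamiltonian. For forward diffusions with nonsmooth coefficients, Mezerdi \cite{Me} and Hafayed \cite{Ha} obtained an adjoint process on an extended probability space by stable convergence, while \cite{BCDM} uses Krylov's inequality or the Bouleau--Hirsch flow property. For scalar Brownian BSDEs, Wu and Ren \cite{WR} applied Clarke's calculus to optimization over the terminal value. We know of no version of Clarke's principle for multi-dimensional controlled BSDEs. The obstacle is that approximate adjoint processes converge only weakly in $\omega$, so their products with approximate Jacobians do not pass to the limit.

In this paper we work with Lipschitz data (Assumption \ref{ass}), an arbitrary Borel control domain and an arbitrary L\'evy process. Call the noise \emph{exceptional} if it has no Brownian part and its L\'evy measure is finite but not purely atomic. We prove the following.
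\begin{itemize}
\item If the noise is not exceptional, Clarke's adjoint inclusion has solutions, adapted to the given filtration, which violate the minimum condition as little as we wish (Theorem \ref{main}(i)). The noise of \cite{TZ} is never exceptional.
\item For every exceptional noise this statement is false (Theorem \ref{fail}).
\item For every noise, the minimum condition holds exactly under any of three additional hypotheses (Theorem \ref{main}(ii)). One of them covers generators which are strictly differentiable along the optimal trajectory, with nonsmooth costs. Theorem 4.1 of \cite{TZ} is a special case.
\end{itemize}
We do not know whether the error in the first statement can always be taken to be zero.

Smoothing, Ekeland's principle and the passage to a limit law are borrowed from \cite{Wa,Cl,Me}. By themselves they give only a probability distribution of adjoint vectors. The main step is Lemma \ref{restart}. Using variations supported on rare events, it shows that the construction can be restarted at any time from the mean of this distribution. Frequent restarts then make the distribution collapse. The use of a short noise increment as a lottery is akin to the convexification in \cite{BER}.

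Section 2 fixes notation and recalls the tools. Section 3 states the problem and proves the variational lemmas. Section 4 contains the necessary conditions, the counterexample and a sufficient condition. Section 5 treats BLQ problems.

\section{Notation and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge0$. Let $L$ be an independent real L\'evy process with Gaussian coefficient $\sigma\ge0$, L\'evy measure $\nu$ and compensated jump measure $\tilde\pi$. No moments of $L$ are required. Let $(\F_t)_{t\le T}$ be the augmented filtration of $(W,L)$. The noise is of \emph{compound Poisson type} if $d=0$, $\sigma=0$ and $\nu(\R)<\infty$. It is \emph{exceptional} if, in addition, $\nu$ is not purely atomic.

Let $B$ be the $d'$-dimensional Brownian motion formed by $W$ and, if $\sigma>0$, the normalized Gaussian part of $L$. Every square integrable $\R^n$-valued martingale starting at zero has the form
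\[
\int z\,dM:=\int q\,dB+\iint v(t,e)\,\tilde\pi(dt,de),
\]
where $z=(q,v)$ is predictable with values in $\mathbb H=\R^{n\times d'}\times L^2(\nu;\R^n)$. Under the moment assumption of \cite{TZ}, the Teugels martingales correspond to an orthonormal basis of $\R\times L^2(\nu)$. So our $z$ is the pair $(q,z)$ of that paper, up to an isometry. We use the following notation.
\begin{itemize}
\item $\X=\R^n\times\mathbb H$. A solution of a BSDE is written $x(t)=(y(t-),z(t))\in\X$.
\item ``A.e.'' and ``in measure'' refer to $dt\otimes dP$ on the predictable $\sigma$-field $\mathscr P$.
\item $\mathcal L^2$ is the space of predictable processes with $\|a\|^2=E\int|a|^2dt<\infty$, and $\mathcal S^2$ is the space of adapted c\`adl\`ag processes with $E\sup_t|k(t)|^2<\infty$.
\item $\I_\tau^t(a)=\int_\tau^ta_y\,ds+\int_\tau^ta_z\,dM$ for an $\X$-valued process $a=(a_y,a_z)\in\mathcal L^2$.
\item $K$ is a constant which may change from line to line. Inside coefficients, $k$ stands for $k(t-)$, and we often omit $t$.
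\end{itemize}
Doob's inequality gives $E\sup_{t\le s}|\I_\tau^t(a)|^2\le KE\int_\tau^s|a|^2dt$. For noise of compound Poisson type, bounding the total variation gives also
\begin{equation}\label{L1}
E\sup_{t\le s}|\I_0^t(a)|\le2E\int_0^s|a|_*dt,\qquad |a|_*:=|a_y|+\int|a_z|\,d\nu\le K|a|.
\end{equation}

\begin{lem}[\cite{TL,BBP}]\label{bsde}
Let $0\le\tau<s\le T$ and $\zeta\in L^2(\F_s)$. Let $g(t,x)$ be predictable and $C$-Lipschitz in $x$, with $g(\cdot,0)\in\mathcal L^2$. Then $dy=-g(t,x)dt+z\,dM$, $y(s)=\zeta$, has a unique solution in $\mathcal S^2\times\mathcal L^2$ on $[\tau,s]$. If $x'$ corresponds to $(\zeta',g+\rho)$ with $\rho\in\mathcal L^2$, then
\[
E\sup_t|y-y'|^2+\|x-x'\|^2\le K_0\big(E|\zeta-\zeta'|^2+\|\rho\|^2\big),\qquad K_0=K_0(C,T).
\]
\end{lem}

If $k(t)=\gamma-\I_\tau^t(a)$ and $dY=-g\,dt+Z\,dM$ with square integrable data, and $X=(Y(t-),Z)$, then It\^o's formula gives
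\begin{equation}\label{dual}
E\la k(s),Y(s)\ra-E\la\gamma,Y(\tau)\ra=-E\int_\tau^s\big(\la k,g\ra+\la a,X\ra\big)dt.
\end{equation}

Let $F:\X\to\R$ be Lipschitz on bounded sets, and put
\[
D_\rho F(x;h)=\sup_{|x'-x|<\rho,\ 0<r<\rho}\frac{F(x'+rh)-F(x')}{r},\qquad F^\circ(x;h)=\lim_{\rho\downarrow0}D_\rho F(x;h).
\]
Clarke's gradient $\partial F(x)$ is the nonempty, convex, weakly compact set with support function $F^\circ(x;\cdot)$; see \cite[Chapter 2]{Cl}. The function $F$ is \emph{strictly differentiable} at $x$ if $\partial F(x)$ is a singleton. It is \emph{regular} at $x$ if its one-sided directional derivatives exist and equal $F^\circ(x;\cdot)$. In finite dimensions, $N_Q$ is the limiting normal cone, formed by limits of proximal normals, and $\partial_L$ is the limiting subdifferential \cite{RW}.

We smooth by a standard device (cf.\ \cite[Chapter 6]{BL}). Let $(\mathbf e_i)$ be an orthonormal basis of $\X$. On an auxiliary probability space let $\Xi=\sum_{i\ge1}2^{-i}\Xi_i\mathbf e_i$, where the $\Xi_i$ are independent with a common smooth density supported in $[-1,1]$. Then $|\Xi|\le1$. Put $F_\delta(x)=E_\Xi F(x+\delta\Xi)$ for $0\le\delta\le1$.

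\begin{lem}\label{smooth}
For $\delta>0$ the function $F_\delta$ is G\^ateaux differentiable everywhere, and $\la\nabla F_\delta(x'),h\ra\le D_\rho F(x;h)$ whenever $|x'-x|+\delta<\rho$.
\end{lem}
\begin{proof}
In any finitely many coordinates, $F_\delta$ is a convolution with a smooth density. So its directional derivative exists and is linear on the span of the $\mathbf e_i$. The Lipschitz bound extends this to $\X$. The inequality follows by averaging difference quotients.
\end{proof}

We shall use three more known results.

\emph{Ekeland's principle} \cite{Ek}. Let $\Phi$ be continuous and bounded below on a complete metric space, let $\eta>0$, and suppose $\Phi(\theta_0)\le\inf\Phi+c$. Then some $\theta$ with $\dist(\theta,\theta_0)\le c/\eta$ minimizes $\Phi+\eta\dist(\cdot,\theta)$.

\emph{Measurable selection} \cite[Chapter III]{CV}. Let $\mathbb Y$ be a Polish space. A set in $\mathscr P\otimes\mathscr B(\mathbb Y)$ has, up to null sets, a predictable projection and a predictable selection over that projection.

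\emph{Young measures} \cite{Va}. Let $(k_j)$ be $\R^n$-valued and bounded in $\mathcal L^2$. There are a subsequence and a predictable probability kernel $\mu_t(d\kappa)$ with the following property. If $\psi(t,\omega,\kappa)$ is predictable and continuous in $\kappa$, and $(\psi(k_j))$ is uniformly integrable, then
\[
E\int\psi(k_j)\,dt\longrightarrow E\iint\psi\,d\mu_t\,dt.
\]
For $\psi\ge0$, without uniform integrability, the right side is at most the lower limit of the left side.

\section{Formulation of the problem and preliminary lemmas}

Let $U\subset\R^m$ be a nonempty Borel set and let $Q\subset\R^n$ be closed. A control is admissible if it is $U$-valued and belongs to $\mathcal L^2$. The state equation and the cost are
\begin{gather*}
y(t)=\xi+\int_t^Tf(s,x(s),u(s))\,ds-\int_t^Tz\,dM,\\
J(u)=E\int_0^Tl(t,x(t),u(t))\,dt+\phi(y(0)).
\end{gather*}

\begin{ass}\label{ass}
$\xi\in L^2(\F_T;\R^n)$, and $\phi:\R^n\to\R$ is locally Lipschitz. The maps $f$ and $l$ are $\mathscr P\otimes\mathscr B(\X)\otimes\mathscr B(U)$-measurable. For a constant $C$ and a process $b\in\mathcal L^2$ with $b\ge1$,
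\begin{gather*}
|f(t,x,u)-f(t,x',u)|\le C|x-x'|,\\
|l(t,x,u)-l(t,x',u)|\le C\big(b(t)+|x|+|x'|+|u|\big)|x-x'|,\\
|f(t,0,u)|\le C(b(t)+|u|),\qquad |l(t,0,u)|\le C(b(t)+|u|)^2.
\end{gather*}
\end{ass}

This assumption is in force from now on. It follows from Assumptions 3.1 and 3.2 of \cite{TZ}. Since $y(0)$ is deterministic, the random $\phi$ allowed there can be replaced by its mean.

\begin{pro}\label{P}
Minimize $J(u)$ over the admissible controls with $y(0)\in Q$.
\end{pro}

Let $(\bar u,\bar x)$ be an optimal pair. For $\lambda\ge0$ define
\begin{align*}
H^\lambda(t,x,u,\kappa)&=\lambda l(t,x,u)-\la\kappa,f(t,x,u)\ra,\\
\Gamma(t,\kappa)&=\partial_xH^\lambda(t,\bar x(t),\bar u(t),\kappa),\\
\K(t)&=\{\kappa\in\R^n:\ H^\lambda(t,\bar x(t),\bar u(t),\kappa)\le H^\lambda(t,\bar x(t),u,\kappa)\ \ \forall u\in U\}.
\end{align*}
Thus $\K(t)$ is the closed convex set of adjoint vectors for which the minimum condition holds. We write $H^\circ(\kappa;h)$ and $D_\rho H(\kappa;h)$ for the quantities of Section 2 attached to $H^\lambda(t,\cdot,\bar u(t),\kappa)$ at $\bar x(t)$. They are predictable, since the supremum may be taken over a countable set, and they are $C|h|$-Lipschitz in $\kappa$. Hence $\Gamma(t,\cdot)$ is $C$-Lipschitz for the Hausdorff distance.

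We first reduce to countably many controls. For each rational ball of $\R^{n+1}$ and each integer $r$, select a predictable $v\in U$ with $|v|\le r$ and $(f,l)(t,\bar x,v)$ in the ball wherever this is possible. Put $v=\bar u$ elsewhere. This gives admissible controls $v_0=\bar u,v_1,v_2,\dots$ such that, a.e.,
\begin{equation}\label{dense}
\{(f,l)(t,\bar x(t),v_i(t)):i\ge0\}\ \text{ is dense in }\ (f,l)(t,\bar x(t),U).
\end{equation}
Put $w_N=b+|\bar x|+\max_{i\le N}|v_i|\in\mathcal L^2$.

Let $\Theta_N$ be the set of predictable probability vectors $\theta=(\theta_0,\dots,\theta_N)$. It is complete for the distance $\|\theta-\theta'\|_1=E\int_0^T\sum_i|\theta_i-\theta'_i|dt$, and $\Theta_N\subset\Theta_{N+1}$. Call $\theta$ \emph{pure} if its entries are $0$ or $1$. A pure $\theta$ represents the admissible control $\sum_i\theta_iv_i$, and $\bar\theta=(1,0,\dots,0)$ represents $\bar u$.

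Let $f_\delta,l_\delta,H^\lambda_\delta$ be the smoothings in $x$. The first two satisfy Assumption \ref{ass} with $3b$ in place of $b$. Put
\[
f^{\delta,\theta}(t,x)=\sum_i\theta_i(t)f_\delta(t,x,v_i(t)),\qquad l^{\delta,\theta}(t,x)=\sum_i\theta_i(t)l_\delta(t,x,v_i(t)).
\]
Let $x^{\delta,\theta}$ solve the BSDE with data $(\xi,f^{\delta,\theta})$, and set
\[
I^\delta_\tau(\theta)=E\int_\tau^Tl^{\delta,\theta}(t,x^{\delta,\theta})\,dt,\qquad \Pi_\delta(\theta)=\big(y^{\delta,\theta}(0),I_0^\delta(\theta)\big).
\]

\begin{lem}\label{cont}
Fix $N$ and $\tau$.

(i) For each $\delta$, the quantities $x^{\delta,\theta}\in\mathcal L^2$, $y^{\delta,\theta}(\tau)\in L^2$ and $I_\tau^\delta(\theta)$ are bounded and continuous on $\Theta_N$. They differ from their values at $\delta=0$ by at most $K_N\delta$.

(ii) For $\theta\in\Theta_N$ there are pure $\chi^p\in\Theta_N$ such that $\Pi_0(\chi^p)\to\Pi_0(\theta)$ and, for every pure $\chi$, $\|\chi^p-\chi\|_1\to\|\theta-\chi\|_1$.
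\end{lem}
\begin{proof}
(i) We have $|f_\delta-f|\le C\delta$ and $|l_\delta-l|\le K\delta(b+|x|+|u|)$. Also
\[
|f^{\delta,\theta}(x)-f^{\delta,\theta'}(x)|\le K(w_N+|x|)\sum_i|\theta_i-\theta_i'|,
\]
and the same holds for $l$ with $(w_N+|x|)^2$. Apply Lemma \ref{bsde}, the Cauchy--Schwarz inequality and dominated convergence.

(ii) Divide $(0,T]$ into $p$ equal intervals, and let $\chi^p=\bar\theta$ on the first. Divide each later interval into $N+1$ consecutive left-open pieces, whose lengths are the integrals of $\theta_0,\dots,\theta_N$ over the preceding interval. Let $\chi_i^p=1$ on the $i$th piece. Then $\chi^p$ is predictable and $|\int_0^t(\chi_i^p-\theta_i)ds|\le2T/p$. Approximation by step functions gives, pathwise,
\begin{equation}\label{chat}
\sup_t\Big|\int_0^t(\chi_i^p-\theta_i)g\,ds\Big|\to0\qquad\text{for all }g\in L^1(0,T).
\end{equation}
Let $x=x^{0,\theta}$ and $V_p(t)=\int_0^t(f^{0,\chi^p}-f^{0,\theta})(s,x)ds$. By \eqref{chat} and dominated convergence, $V_p\to0$ in $\mathcal S^2$. The pair $(y-V_p,z)$ solves the BSDE with terminal value $\xi-V_p(T)$ and generator $f^{0,\chi^p}+\rho$, where $|\rho|\le C|V_p|$. Lemma \ref{bsde} gives $x^{0,\chi^p}\to x$ and $y^{0,\chi^p}(0)\to y(0)$. The costs converge by the Lipschitz bound on $l$ and \eqref{chat}. The last claim follows from \eqref{chat} and the identity $\|\theta-\chi\|_1=2E\int(1-\la\theta,\chi\ra)dt$.
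\end{proof}

Let $\delta>0$, $\theta\in\Theta_N$, $x=x^{\delta,\theta}$ and $\gamma\in L^2(\F_\tau)$. The smoothed adjoint equation is
\begin{equation}\label{sadj}
k(t)=\gamma-\I_\tau^t(a),\qquad a=\sum_i\theta_i\nabla_xH_\delta^\lambda(t,x,v_i,k).
\end{equation}
It is linear, with bounded coefficient and with free term in $\mathcal L^2$. So it has a unique solution in $\mathcal S^2$.

\begin{lem}\label{var}
In this situation let $\tau<s\le T$, $\theta'\in\Theta_N$, $\zeta\in L^2(\F_s)$ and $\theta^r=\theta+r(\theta'-\theta)$. Let $x_r$ solve the BSDE on $[\tau,s]$ with generator $f^{\delta,\theta^r}$ and terminal value $y(s)+r\zeta$. Put
\[
\Delta_ry=y_r(\tau)-y(\tau),\qquad\Delta_rI=E\int_\tau^s\big[l^{\delta,\theta^r}(x_r)-l^{\delta,\theta}(x)\big]dt.
\]
As $r\downarrow0$, we have $E|\Delta_ry|^2+|\Delta_rI|^2=O(r^2)$ and
\[
\frac{\lambda\Delta_rI-E\la\gamma,\Delta_ry\ra}{r}\to E\int_\tau^s\sum_i(\theta_i'-\theta_i)H_\delta^\lambda(x,v_i,k)\,dt-E\la k(s),\zeta\ra.
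\]
\end{lem}
\begin{proof}
Let $A$ and $\beta$ be the G\^ateaux derivatives of $f^{\delta,\theta}$ and $l^{\delta,\theta}$ at $x(t)$, so that $a=\lambda\beta-A^*k$. Put $\hat f=(f^{\delta,\theta'}-f^{\delta,\theta})(x)$ and define $\hat l$ likewise. Let $X$ solve
\[
dY=-(AX+\hat f)dt+Z\,dM,\qquad Y(s)=\zeta.
\]
The process $r^{-1}[f^{\delta,\theta^r}(x+rX)-f^{\delta,\theta}(x)]-AX-\hat f$ tends to zero pointwise and is bounded by $K|X|$. By Lemma \ref{bsde}, $x_r=x+rX+o(r)$ in $\mathcal L^2$ and $\Delta_ry=rY(\tau)+o(r)$ in $L^2$. Replacing $x_r$ by $x+rX$ therefore changes $\Delta_rI$ by $o(r)$. Dominated convergence, with the bound $K(w_N+|x|+|X|)|X|$, then gives $\Delta_rI=rE\int_\tau^s(\la\beta,X\ra+\hat l)dt+o(r)$. Now use \eqref{dual}.
\end{proof}

The next definition isolates the property which we shall propagate in time.

\begin{defn}\label{ext}
Let $\lambda\in[0,1]$, $\tau\in[0,T)$ and $\gamma\in L^2(\F_\tau)$. The pair $(\tau,\gamma)$ is \emph{$\lambda$-extremal} if there are integers $N_j\to\infty$, positive numbers $\delta_j,\eta_j\to0$, constants $R_j$, numbers $\lambda_j\to\lambda$ in $[0,1]$, variables $\gamma_j\to\gamma$ in $L^2(\F_\tau)$, and $\theta^j\in\Theta_{N_j}$, such that
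\begin{equation}\label{close}
E\int_0^T(1-\theta_0^j)\,w_{N_j}^2\,dt\to0
\end{equation}
and, for all $\theta'\in\Theta_{N_j}$,
\begin{equation}\label{star}
\lambda_j\Delta I-E\la\gamma_j,\Delta y\ra+R_j\big(E|\Delta y|^2+|\Delta I|^2\big)+\eta_j\|\theta'-\theta^j\|_1\ge0.
\end{equation}
Here $\Delta y=y^{\delta_j,\theta'}(\tau)-y^{\delta_j,\theta^j}(\tau)$ and $\Delta I=I_\tau^{\delta_j}(\theta')-I_\tau^{\delta_j}(\theta^j)$.
\end{defn}

Write $x_j=x^{\delta_j,\theta^j}$. We have
\begin{align*}
|f^{\delta_j,\theta^j}(\bar x)-f(\bar x,\bar u)|&\le C\delta_j+K(1-\theta_0^j)w_{N_j},\\
|l^{\delta_j,\theta^j}(x_j)-l_{\delta_j}(x_j,\bar u)|&\le K(1-\theta_0^j)\big(w_{N_j}^2+|x_j-\bar x|^2\big).
\end{align*}
So \eqref{close}, $\delta_j\to0$ and Lemma \ref{bsde} imply
\begin{equation}\label{conv}
\begin{gathered}
x_j\to\bar x\ \text{ in }\mathcal L^2,\qquad y_j\to\bar y\ \text{ in }\mathcal S^2,\\
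(f^{\delta_j,\theta^j},l^{\delta_j,\theta^j})(x_j)\to(f,l)(\bar x,\bar u)\ \text{ in }L^1(dt\otimes dP).
\end{gathered}
\end{equation}
By dominated convergence we can fix numbers $\eps_j\in(0,1/j]$ such that
\begin{equation}\label{epsj}
\theta\in\Theta_j,\quad\|\theta-\bar\theta\|_1\le2\eps_j\quad\Longrightarrow\quad E\int_0^T(1-\theta_0)w_j^2\,dt\le1/j.
\end{equation}

\begin{lem}\label{start}
There are $\lambda\in[0,1]$ and $\gamma\in\R^n$ such that $(0,\gamma)$ is $\lambda$-extremal and
\begin{equation}\label{trans}
\lambda^2+|\gamma|^2=1,\qquad-\gamma\in\lambda\,\partial_L\phi(\bar y(0))+N_Q(\bar y(0)).
\end{equation}
\end{lem}
\begin{proof}
Take $N=j$ and $\eps=\eps_j$. Put
\[
S=\{(y,c):y\in Q,\ \phi(y)+c\le J(\bar u)\},\qquad S_\eps=S-(0,\eps^2),
\]
and $\Psi_\delta(\theta)=\dist(\Pi_\delta(\theta),S_\eps)$. By optimality, $\Psi_0>0$ on the closed set of pure elements. Also $\Psi_0(\bar\theta)\le\eps^2$. Ekeland's principle gives a pure $\chi$ with $\|\chi-\bar\theta\|_1\le\eps$ which minimizes $\Psi_0+\eps\|\cdot-\chi\|_1$ among pure elements. By Lemma \ref{cont}(ii), $\chi$ minimizes this function on all of $\Theta_N$.

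By Lemma \ref{cont}(i), $\chi$ minimizes $\Psi_\delta+\eps\|\cdot-\chi\|_1$ up to an error $K_N\delta$. A second use of Ekeland's principle gives $\theta$ with $\|\theta-\chi\|_1\le K_N\delta/\eps$ and
\[
\Psi_\delta(\theta')-\Psi_\delta(\theta)+2\eps\|\theta'-\theta\|_1\ge0\qquad(\theta'\in\Theta_N).
\]
Choose $\delta=\delta_j\in(0,\eps)$ so small that $\|\theta-\bar\theta\|_1\le2\eps$ and $\rho:=\Psi_\delta(\theta)>0$. Put $\theta^j=\theta$. Then \eqref{close} holds by \eqref{epsj}.

Let $p_j$ be a point of $S_\eps$ nearest to $\Pi_\delta(\theta)$, and put $(-\gamma_j,\lambda_j)=(\Pi_\delta(\theta)-p_j)/\rho$. This is a unit vector. We have $\lambda_j\ge0$ because $S_\eps$ is stable under lowering $c$. Moreover,
\[
\Psi_\delta(\theta')\le|\Pi_\delta(\theta')-p_j|\le\rho+\lambda_j\Delta I-\la\gamma_j,\Delta y\ra+\frac{|\Delta y|^2+|\Delta I|^2}{2\rho}.
\]
This proves \eqref{star} with $\eta_j=2\eps_j$.

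The vector $(-\gamma_j,\lambda_j)$ is a proximal normal to $S$ at $p_j+(0,\eps_j^2)$, and these points tend to $\Pi_0(\bar\theta)$ by \eqref{conv}. Along a subsequence the vectors converge to a unit vector $(-\gamma,\lambda)\in N_S(\Pi_0(\bar\theta))$. The set $S$ is the intersection of $Q\times\R$ with a reflected epigraph of the locally Lipschitz function $\phi$. So \eqref{trans} follows from the intersection rule and the formula for normals to epigraphs \cite[Theorems 6.42, 8.9 and 9.13]{RW}.
\end{proof}

\begin{lem}\label{limit}
Let $(\tau,\gamma)$ be $\lambda$-extremal, and let $(k_j,a_j)$ solve \eqref{sadj} with data $(\delta_j,\theta^j,\lambda_j,\gamma_j)$. Along a subsequence, $a_j$ converges weakly in $\mathcal L^2$ to some $a$, and $k_j$ has a Young measure $\mu$. Put $k(t)=\gamma-\I_\tau^t(a)$. Then, a.e.\ on $(\tau,T]\times\Omega$,
\begin{equation}\label{mixed}
\begin{gathered}
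\mu_t(\K(t))=1,\qquad k(t-)=\int\kappa\,\mu_t(d\kappa)\in\K(t),\\
\la a(t),h\ra\le\int H^\circ(\kappa;h)\,\mu_t(d\kappa)\quad\text{for all }h\in\X.
\end{gathered}
\end{equation}
For $\tau<s\le T$ and $m_{\tau,s}=E\int_\tau^sw_0^2dt$ we have, with $K=K(C,T)$,
\begin{gather}
E|k(s)|^2\le\exp(K(s-\tau))\big(E|\gamma|^2+Km_{\tau,s}\big),\label{mom}\\
E\int_\tau^s\!\!\int|\kappa-k(t-)|^2\mu_t(d\kappa)\,dt\le K(s-\tau)\big[(s-\tau)E|\gamma|^2+m_{\tau,s}\big].\label{vari}
\end{gather}
\end{lem}
\begin{proof}
We have $|a_j|\le K(|k_j|+w_0+\rho_j)$, where $\rho_j=|x_j-\bar x|+(1-\theta_0^j)w_{N_j}\to0$ in $\mathcal L^2$. It\^o's formula and Gronwall's inequality give, for $\tau\le t\le s$,
\begin{gather*}
E|k_j(t)|^2\le\exp(K(s-\tau))\big(E|\gamma|^2+Km_{\tau,s}\big)+o(1),\\
E|k_j(t)-\gamma|^2\le K\big[(s-\tau)E|\gamma|^2+m_{\tau,s}\big]+o(1),
\end{gather*}
uniformly in $t$. So the subsequence exists, and $k_j(t)\to k(t)$ weakly in $L^2$ for every $t$. Hence $k(t-)$ is the mean of $\mu_t$, and \eqref{mom} holds. The variance of $\mu_t$ is at most $\int|\kappa-\gamma|^2\mu_t(d\kappa)$, which gives \eqref{vari}.

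Fix $i\le N_j$. Let $\theta'$ be the $i$th vertex of the simplex on an arbitrary predictable subset of $(\tau,T]\times\Omega$, and let $\theta'=\theta^j$ elsewhere. Insert $\theta^j+r(\theta'-\theta^j)$ in \eqref{star}, and use Lemma \ref{var} with $s=T$ and $\zeta=0$. We obtain
\[
\sum_p\theta^j_pH^{\lambda_j}_{\delta_j}(x_j,v_p,k_j)\le H^{\lambda_j}_{\delta_j}(x_j,v_i,k_j)+2\eta_j\quad\text{a.e.}
\]
By \eqref{conv} and the bound on $k_j$, it follows that $\psi_i(k_j)\to0$ in measure, where
\[
\psi_i(\kappa)=1\wedge\big[H^\lambda(\bar x,\bar u,\kappa)-H^\lambda(\bar x,v_i,\kappa)\big]^+.
\]
So $\int\psi_i\,d\mu_t=0$ a.e.\ for every $i$, and \eqref{dense} gives $\mu_t(\K(t))=1$. The mean lies in $\K(t)$ because this set is closed and convex.

Next, \eqref{close} and $\lambda_j\to\lambda$ give
\begin{equation}\label{ajo}
a_j-\nabla_xH_{\delta_j}^\lambda(x_j,\bar u,k_j)\to0\quad\text{in measure}.
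\end{equation}
Fix $h$ and $\rho\in(0,1)$. By Lemma \ref{smooth}, $[\la a_j,h\ra-D_\rho H(k_j;h)]^+\to0$ in measure. This sequence is bounded in $\mathcal L^2$, so it tends to zero in $L^1$. Integrating over predictable sets and passing to the limit yields $\la a,h\ra\le\int D_\rho H(\kappa;h)\mu_t(d\kappa)$ a.e. Let $\rho\downarrow0$ along a sequence, and let $h$ run through a countable dense set.
\end{proof}

We now come to the main step.

\begin{lem}\label{restart}
Suppose that the noise is not of compound Poisson type. In the situation of Lemma \ref{limit}, the pair $(s,k(s))$ is $\lambda$-extremal for every $s\in(\tau,T)$.
\end{lem}
\begin{proof}
Put $K_1=CK_0$ and
\[
\Phi_\delta(\vartheta)=\lambda\big[I_s^\delta(\vartheta)-I_s^0(\bar\theta)\big]-E\la k(s),y^{\delta,\vartheta}(s)-\bar y(s)\ra+K_1E|y^{\delta,\vartheta}(s)-\bar y(s)|^2.
\]
In Steps 1--3 we show that $\Phi_0\ge0$ on every $\Theta_N$.

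\emph{Step 1: a lottery.} Fix $r\in(0,1)$. Some component of $(W,L)$ has increments with continuous distributions \cite[Theorem 27.4]{Sa}. So for $0<\alpha<s-\tau$ there is an event $A_\alpha\in\F_s$, independent of $\F_{s-\alpha}$, with $P(A_\alpha)=r$. Let $V\in L^p(\F_T)$, $p=1,2$, and $V_t=E[V|\F_t]$. Martingales of this filtration a.s.\ do not jump at the fixed time $s$. Therefore, as $\alpha\downarrow0$,
\begin{equation}\label{lot}
E[(1_{A_\alpha}-r)V\,|\,\F_{s-\alpha}]=E[(1_{A_\alpha}-r)(V_s-V_{s-\alpha})\,|\,\F_{s-\alpha}]\to0\quad\text{in }L^p.
\end{equation}

\emph{Step 2: switching on $A_\alpha$.} Fix $\vartheta\in\Theta_N$ and $j$ with $N_j\ge N$. Write $\delta,\theta,x$ for $\delta_j,\theta^j,x_j$, and put
\[
\zeta=y^{\delta,\vartheta}(s)-y(s),\qquad c=\int_s^T\big[l^{\delta,\vartheta}(x^{\delta,\vartheta})-l^{\delta,\theta}(x)\big]dt.
\]
Let $\theta^\alpha=\vartheta$ on $(s,T]\times A_\alpha$ and $\theta^\alpha=\theta$ elsewhere, and let $x^\alpha=x^{\delta,\theta^\alpha}$. We examine three time intervals as $\alpha\downarrow0$.

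On $(s,T]$, uniqueness shows that $x^\alpha$ equals $x^{\delta,\vartheta}$ on $A_\alpha$ and $x$ off $A_\alpha$. So $y^\alpha(s)=y(s)+1_{A_\alpha}\zeta$. The running cost changes by $E[1_{A_\alpha}c]$, which tends to $rEc$ by \eqref{lot}.

On $(s-\alpha,s]$, the running cost changes in absolute value by at most
\[
CE\int_{s-\alpha}^s\big(3w_{N_j}+2|x|+|x^\alpha-x|\big)|x^\alpha-x|\,dt.
\]
Lemma \ref{bsde} gives $E\int_\tau^s|x^\alpha-x|^2dt\le K_0E[1_{A_\alpha}|\zeta|^2]$. By the Cauchy--Schwarz inequality and \eqref{lot}, the upper limit of the last display is at most $K_1rE|\zeta|^2$.

On $[\tau,s-\alpha]$ we compare $x^\alpha$ with the solution $x_r$ of Lemma \ref{var} for $\theta'=\theta$, whose terminal value is $y(s)+r\zeta$. We have
\[
(y^\alpha-y_r)(s-\alpha)=E\Big[(1_{A_\alpha}-r)\zeta+\int_{s-\alpha}^s\big(f^{\delta,\theta}(x^\alpha)-f^{\delta,\theta}(x_r)\big)dt\,\Big|\,\F_{s-\alpha}\Big].
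\]
The integral is $O(\sqrt\alpha)$ in $L^2$, so the left side tends to zero in $L^2$ by \eqref{lot}. By Lemma \ref{bsde}, $y^\alpha(\tau)-y(\tau)\to\Delta_ry$ in $L^2$, and the change of the running cost on this interval tends to $\Delta_rI$.

\emph{Step 3: passing to the limit.} Insert $\theta^\alpha$ in \eqref{star}, note that $\|\theta^\alpha-\theta\|_1\le2Tr$, and let $\alpha\downarrow0$. Since $j$ is fixed, the term with $R_j$ contributes $O(r^2)$. Thus
\[
\lambda_j\Delta_rI-E\la\gamma_j,\Delta_ry\ra+r\big(\lambda_jEc+K_1E|\zeta|^2+2T\eta_j\big)+O(r^2)\ge0.
\]
Divide by $r$ and apply Lemma \ref{var}:
\[
\lambda_j\big[I_s^{\delta_j}(\vartheta)-I_s^{\delta_j}(\theta^j)\big]-E\la k_j(s),\zeta\ra+K_1E|\zeta|^2+2T\eta_j\ge0.
\]
This inequality no longer involves $R_j$, and it is affine in $k_j(s)$. Let $j\to\infty$. By Lemma \ref{cont}(i) and \eqref{conv}, the bracket converges, and $\zeta\to y^{0,\vartheta}(s)-\bar y(s)$ strongly in $L^2$. Since $k_j(s)\to k(s)$ weakly, we get $\Phi_0(\vartheta)\ge0=\Phi_0(\bar\theta)$.

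\emph{Step 4: new approximating data.} For each $j$ choose a new $\delta_j\in(0,\eps_j)$ with $|\Phi_{\delta_j}-\Phi_0|\le\eps_j^2/2$ on $\Theta_j$. Ekeland's principle gives a new $\theta^j$, with $\|\theta^j-\bar\theta\|_1\le\eps_j$, which minimizes $\Phi_{\delta_j}+\eps_j\|\cdot-\theta^j\|_1$ on $\Theta_j$. Then \eqref{close} holds by \eqref{epsj}. Expanding the square gives \eqref{star} at time $s$, with $\lambda_j=\lambda$, $R_j=K_1$, $\eta_j=\eps_j$ and
\[
\gamma_j=k(s)-2K_1\big(y^{\delta_j,\theta^j}(s)-\bar y(s)\big).
\]
Finally, $\gamma_j\to k(s)$ in $L^2$ by \eqref{conv}.
\end{proof}

\section{Necessary and sufficient optimality conditions}

Clarke's adjoint inclusion for Problem \ref{P} is
\begin{equation}\label{adj}
\begin{cases}
dk(t)=-a_y(t)\,dt-a_z(t)\,dM(t),\qquad k(0)=\gamma,\\
(a_y(t),a_z(t))\in\partial_xH^\lambda(t,\bar x(t),\bar u(t),k(t-))\quad\text{a.e.}
\end{cases}
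\end{equation}
A solution is a pair $(k,a)\in\mathcal S^2\times\mathcal L^2$ on the given filtered space. We produce solutions by Filippov's iteration \cite{Fi}.

\begin{lem}\label{fil}
Let $k^0\in\mathcal S^2$, let $a^1$ be a predictable selection of $\Gamma(t,k^0)$, and put $k^1(t)=\gamma-\I_0^t(a^1)$. Then \eqref{adj} has a solution with
\[
E\sup_t|k-k^0|^p\le K\,E\sup_t|k^1-k^0|^p
\]
for $p=2$, and also for $p=1$ if the noise is of compound Poisson type.
\end{lem}
\begin{proof}
Elements of $\Gamma(t,\kappa)$ have norm at most $K(w_0+|\kappa|)$, so $a^1\in\mathcal L^2$. Select successively $a^{i+1}\in\Gamma(t,k^i)$ with $|a^{i+1}-a^i|\le C|k^i-k^{i-1}|$, and put $k^{i+1}(t)=\gamma-\I_0^t(a^{i+1})$. By Doob's inequality or by \eqref{L1}, the functions $g_i(t)=E\sup_{s\le t}|k^{i+1}-k^i|^p$ satisfy $g_i(t)\le K\int_0^tg_{i-1}ds$. Hence $g_i(T)\le g_0(T)(KT)^i/i!$. The case $p=2$ shows that $(k^i,a^i)$ converges in $\mathcal S^2\times\mathcal L^2$. The limit solves \eqref{adj}, because $\Gamma(t,\cdot)$ is Lipschitz with closed values. Summing $g_i(T)^{1/p}$ gives the estimate.
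\end{proof}

We can now state the necessary conditions.

\begin{thm}\label{main}
Under Assumption \ref{ass}, let $(\bar u,\bar x)$ be optimal for Problem \ref{P}. There are $\lambda\ge0$ and $\gamma\in\R^n$ which satisfy \eqref{trans} and have the following properties.

(i) Suppose that the noise is not exceptional. Then for every $\eps>0$ the inclusion \eqref{adj} has a solution such that $\rho(t):=\dist(k(t-),\K(t))$ satisfies
\begin{equation}\label{approx}
E\int_0^T\rho(t)\,dt\le\eps.
\end{equation}
In particular, a.e.\ and for all $u\in U$,
\[
H^\lambda(t,\bar x,\bar u,k)\le H^\lambda(t,\bar x,u,k)+\rho(t)\,|f(t,\bar x,u)-f(t,\bar x,\bar u)|.
\]

(ii) For any noise, \eqref{adj} has a solution with
\begin{equation}\label{min}
H^\lambda(t,\bar x(t),\bar u(t),k(t-))=\min_{u\in U}H^\lambda(t,\bar x(t),u,k(t-))\quad\text{a.e.},
\end{equation}
provided that one of the following conditions holds.
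\begin{itemize}
\item[(a)] A.e., $\la\kappa-\kappa',f(t,\cdot,\bar u(t))\ra$ is strictly differentiable at $\bar x(t)$ for all $\kappa,\kappa'\in\K(t)$.
\item[(b)] A.e., $H^\lambda(t,\cdot,\bar u(t),\kappa)$ is regular at $\bar x(t)$ for all $\kappa\in\K(t)$.
\item[(c)] $n=1$, $l$ does not depend on $x$, and $f$ satisfies the comparison condition
\[
f(t,y,q,v+h,u)-f(t,y,q,v,u)\ge-\int h\,d\nu,\qquad 0\le h\in L^1(\nu)\cap L^2(\nu).
\]
\end{itemize}
\end{thm}

\begin{proof}
Take $(\lambda,\gamma)$ from Lemma \ref{start}.

\emph{Part (i), noise not of compound Poisson type.} Let $0=t_0<\dots<t_p=T$ be the uniform partition with step $\alpha=T/p$. Apply Lemma \ref{limit} to $(0,\gamma)$ and keep the result on $[0,t_1]$. By Lemma \ref{restart}, the value reached at $t_1$ gives a $\lambda$-extremal pair. Apply Lemma \ref{limit} to that pair, keep the result on $(t_1,t_2]$, and continue.

We obtain $(k^0,a^0,\mu)$ on $[0,T]$ which satisfies \eqref{mixed} and $k^0(t)=\gamma-\I_0^t(a^0)$. Iterating \eqref{mom} bounds $E|k^0(t_i)|^2$ independently of $i$ and $p$. Summing \eqref{vari} then gives
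\begin{equation}\label{small}
E\int_0^T\!\!\int|\kappa-k^0(t-)|^2\mu_t(d\kappa)\,dt\le K\alpha\sum_i\big(\alpha+m_{t_i,t_{i+1}}\big)\le K\alpha.
\end{equation}
By \eqref{mixed},
\[
\la a^0,h\ra\le H^\circ(k^0;h)+C|h|\int|\kappa-k^0|\,\mu_t(d\kappa)\qquad(h\in\X).
\]
The right side is the support function of the sum of $\Gamma(t,k^0)$ and a closed ball. So there is a predictable $a^1\in\Gamma(t,k^0)$ with $|a^1-a^0|\le C\int|\kappa-k^0|d\mu_t$, and \eqref{small} gives $\|a^1-a^0\|^2\le K\alpha$. Lemma \ref{fil} provides a solution of \eqref{adj} with $E\sup_t|k-k^0|^2\le K\alpha$. Since $k^0(t-)\in\K(t)$ a.e., \eqref{approx} holds for large $p$.

\emph{Part (i), noise of compound Poisson type with $\nu$ purely atomic.} Apply Lemma \ref{limit} to $(0,\gamma)$, and pass to a subsequence with $x_j\to\bar x$ a.e. Weak convergence in $L^2(\nu)$ now implies convergence at every atom, and hence in $L^1(\nu)$. So weakly convergent sequences of $\X$ converge in $|\cdot|_*$. Write $\dist_*$ for the distance in this norm. We claim that, a.e.\ and for every $R$,
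\[
\sup_{|\kappa|\le R}\dist_*\big(\nabla_xH^\lambda_{\delta_j}(x_j,\bar u,\kappa),\Gamma(t,\kappa)\big)\to0.
\]
Otherwise the distance stays away from zero along a subsequence with $\kappa_j\to\kappa$ and weakly convergent gradients. By Lemma \ref{smooth} the weak limit lies in $\Gamma(t,\kappa)$. The gradients converge to it in $|\cdot|_*$, which contradicts the continuity of $\Gamma(t,\cdot)$.

The claim and \eqref{ajo} show that $\dist_*(a_j,\Gamma(t,k_j))\to0$ in measure. This sequence is bounded in $\mathcal L^2$, so we can select $a_j^1\in\Gamma(t,k_j)$ with $E\int|a_j^1-a_j|_*dt\to0$. By \eqref{L1}, $\gamma_j\to\gamma$ and Lemma \ref{fil} with $p=1$, there are solutions $k_j'$ of \eqref{adj} with $E\sup_t|k_j'-k_j|\to0$. Finally, $\dist(k_j,\K(t))\le|k_j-k|$ is uniformly integrable, and $\mu_t$ is carried by $\K(t)$. Hence $E\int\dist(k_j,\K(t))dt\to0$, and $k_j'$ satisfies \eqref{approx} for large $j$.

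\emph{Part (ii).} Apply Lemma \ref{limit} to $(0,\gamma)$. Then \eqref{min} holds. By \eqref{mixed}, it remains to show that
\begin{equation}\label{jen}
\int H^\circ(\kappa;h)\,\mu_t(d\kappa)\le H^\circ(k;h).
\end{equation}

In case (a), for $\kappa\in\K(t)$ the difference $H^\circ(\kappa;h)-H^\circ(k;h)$ is the derivative of $-\la\kappa-k,f\ra$ in the direction $h$. It is linear in $\kappa-k$, so its integral is zero.

In case (b), $H^\circ(\kappa;h)$ is the limit of the difference quotients at $\bar x$, which are affine in $\kappa$. By dominated convergence, the left side of \eqref{jen} is the directional derivative of $H^\lambda(\cdot,\bar u,k)$ at $\bar x$. This is at most $H^\circ(k;h)$.

In case (c), equation \eqref{sadj} shows that $k_j$ is the number $\gamma_j$ times the stochastic exponential of $\I_0^\cdot(\nabla f^{\delta_j,\theta^j}(x_j))$. The comparison condition passes to $f^{\delta_j,\theta^j}$. So the $L^2(\nu)$-component of this gradient is at least $-1$, and the exponential is nonnegative. Along a subsequence the $\gamma_j$ lie in one of the two closed half-lines, which then carries $\mu_t$. On that half-line $H^\circ(\kappa;h)=(-\kappa f)^\circ(\bar x;h)$ is linear in $\kappa$, and \eqref{jen} follows.
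\end{proof}

If $Q=\R^n$, then \eqref{trans} forces $\lambda>0$, and we may rescale $(\lambda,k,a)$ so that $\lambda=1$.

\begin{cor}\label{tz}
Under Assumption \ref{ass}, let $Q=\R^n$ and let $(\bar u,\bar x)$ be optimal. Suppose that, a.e., the components of $f(t,\cdot,\bar u(t))$ are strictly differentiable at $\bar x(t)$. Then \eqref{min} holds with $\lambda=1$ and a process $k(t)=k(0)-\I_0^t(a)$ such that
\[
a\in\partial_xl(t,\bar x,\bar u)-f_x(t,\bar x,\bar u)^*k\quad\text{a.e.},\qquad-k(0)\in\partial_L\phi(\bar y(0)).
\]
\end{cor}

This is case (a) of the theorem. Under the hypotheses of \cite{TZ}, $k$ is the adjoint process of that paper. Differentiating \eqref{min} along segments of the convex set $U$ then gives its Theorem 4.1.

We next show that the restriction on the noise in Theorem \ref{main}(i) is sharp.

\begin{thm}\label{fail}
For every exceptional noise and every $T>0$ there is a problem satisfying Assumption \ref{ass}, with $n=2$, $U=[0,1]$ and $Q=\R^2$, which has an optimal control for which the conclusion of Theorem \ref{main}(i) is false.
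\end{thm}
\begin{proof}
Rescaling time, we may take $T=3$. Identify $\R^2$ with $\mathbb C$, and write $|\cdot|_\nu$ for the norm of $L^2(\nu;\mathbb C)$. Let $c=\nu(\R)$, and let $O$ be the complement of the set of atoms of $\nu$, so that $\nu(O)>0$. The function $\varpi(e)=\nu(O\cap(-\infty,e])/\nu(O)$ maps $\nu|_O$ to a multiple of Lebesgue measure on $[0,1]$.

\emph{Step 1: an oscillating functional.} For $y\ne0$ put
\[
\beta(e,y)=\dist\big(\varpi(e)\log|y|,\,4\pi\mathbb Z\big),\qquad g(e,y)=\operatorname{Re}\big[\exp(-\mathrm i\beta(e,y))\,y\big],
\]
and let $\beta=g=0$ at $y=0$. The maps $y\mapsto\beta(e,y)y$ and $y\mapsto g(e,y)$ are Lipschitz uniformly in $e$. Hence
\[
G(v)=\int_Og(e,v(e))\,\nu(de)
\]
is Lipschitz on $L^2(\nu;\mathbb C)$, say with constant $\ell$. The periodic function $s\mapsto\exp(-\mathrm i\dist(s,4\pi\mathbb Z))$ has mean zero. By the Riemann--Lebesgue lemma for periodic functions, $G(rv)/r\to0$ as $r\downarrow0$ for every simple function $v$. The Lipschitz property extends this to all $v$, uniformly on compact sets.

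\emph{Step 2: a majorant with trivial generalized gradient.} Let $P_i$ be finite rank orthogonal projections increasing to the identity. Put
\[
\Lambda_0(v)=\ell|v|_\nu,\qquad\Lambda_i(v)=\ell|v-P_iv|_\nu+|v|_\nu/i\quad(i\ge1).
\]
Then $G\le\Lambda_0$. By Step 1, applied on the range of $P_i$, there are $r_i>0$ such that $G\le\Lambda_i$ on $\{|v|_\nu\le r_i\}$. We may assume $\log(r_i/r_{i+1})\ge i$. Let $\Lambda(0)=0$, let $\Lambda=\Lambda_0$ on $\{|v|_\nu\ge r_1\}$, and for $r_{i+1}\le|v|_\nu\le r_i$ put
\[
\Lambda(v)=(1-s)\Lambda_{i-1}(v)+s\Lambda_i(v),\qquad s=\frac{\log(r_i/|v|_\nu)}{\log(r_i/r_{i+1})}.
\]
Then $\Lambda$ is continuous and $\Lambda\ge G$. We have $|\Lambda_i-\Lambda_{i-1}|\le(\ell+1)|v|_\nu$, and the slope of $s$ is at most $1/(i|v|_\nu)$. So $\Lambda$ is $2(\ell+1)$-Lipschitz. On the $i$th annulus, $i\ge2$, its slope in a direction $h$ is at most
\[
\ell|h-P_{i-1}h|_\nu+\frac{\ell+2}{i-1}|h|_\nu.
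\]
This tends to zero as $i\to\infty$. Therefore $\partial\Lambda(0)=\{0\}$.

\emph{Step 3: the problem.} Let $\mathsf n_t$ count the jumps of $L$ up to time $t$, and let $\tau_1,e_1$ be the time and size of the first jump. Consider the predictable set $D=\{t>1,\ \mathsf n_{t-}=\mathsf n_1=1,\ e_1\in O\}$. Take $\xi=0$, $\phi=0$ and
\begin{align*}
f&=1_D\big[cy+1_{\{t\le2\}}\,\mathrm i\beta(e_1,y)y+1_{\{t>2\}}u\big],\\
l&=1_{\{t\le1,\ \mathsf n_{t-}=0\}}\,c_t\,\Lambda\big((y+z)/c_t\big)-1_D1_{\{t>2\}}\,c_t\,u,
\end{align*}
where $c_t=\exp(c(t-1))$. Assumption \ref{ass} holds. The control $\bar u=0$ gives $\bar x=0$ and $J(\bar u)=0$.

Let $u$ be admissible. On $D$ it coincides with a measurable function $\hat u(t,\tau_1,e_1)$. Let $p$ solve the ordinary differential equation
\[
p(3)=0,\qquad p'=-\hat u\ \text{ on }(2,3),\qquad p'=-\mathrm i\beta(e_1,p)p\ \text{ on }(1,2).
\]
Substitution shows that on $[1,3]$ the state is $y(t)=1_{\{\mathsf n_t=\mathsf n_1=1,\,e_1\in O\}}p(t)$, with $z(t,e)=-y(t-)$. Since $|p|$ is constant on $[1,2]$,
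\[
\int_2^3\hat u\,dt=p(2)=g(e_1,p(1)).
\]
Write $y(1)=1_{\{\mathsf n_1=1\}}\eta(\tau_1,e_1)$, with $\eta$ bounded and measurable. The probability of no jump in $(1,t)$ is $1/c_t$, and
\[
P(\mathsf n_1=1,\ \tau_1\in dt,\ e_1\in de)=\exp(-c)\,dt\,\nu(de).
\]
So the second term of $l$ contributes $-\exp(-c)\int_0^1G(\eta(t,\cdot))dt$ to the cost.

On $[0,1]$ the process $y$ is a martingale, and $y(t)=c_t\eta(\tau_1,e_1)$ on $\{\mathsf n_t=1\}$. Its first jump therefore gives $y(t-)+z(t,\cdot)=c_t\eta(t,\cdot)$ a.e.\ on $\{\mathsf n_{t-}=0\}$. This event has probability $\exp(-ct)$. Altogether,
\[
J(u)=\exp(-c)\int_0^1(\Lambda-G)(\eta(t,\cdot))\,dt\ge0,
\]
so $\bar u=0$ is optimal.

\emph{Step 4: the adjoint inclusion.} Condition \eqref{trans} forces $\gamma=0$ and $\lambda=1$. By Step 2, $\partial_xl(t,0,0)=\{0\}$. So every solution of \eqref{adj} satisfies $|a|\le C|k|$, and $k\equiv0$ by Gronwall's inequality. On $D\cap\{t>2\}$, however, $\K(t)=\{\operatorname{Re}\kappa\le-c_t\}$. Thus $\dist(k,\K(t))\ge1$ on a fixed set of positive measure, and \eqref{approx} fails for small $\eps$.
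\end{proof}

For completeness we add a converse. Its proof is the usual Arrow-type verification, and it contains Theorem 4.2 of \cite{TZ}.

\begin{thm}\label{suff}
Under Assumption \ref{ass}, let $\phi$ and $Q$ be convex, and let $(\bar u,\bar x)$ be admissible with $\bar y(0)\in Q$. Let $(k,a)$ satisfy \eqref{adj} and \eqref{min} with $\lambda=1$ and $-\gamma\in\partial_L\phi(\bar y(0))+N_Q(\bar y(0))$. Suppose that, a.e., the function $\hat H(x)=\inf_{u\in U}H^1(t,x,u,k)$ is convex and one of the following holds: $H^1(t,\cdot,\bar u,k)$ is strictly differentiable at $\bar x$, or $H^1$ is the sum of a function of $x$ and a function of $u$. Then $\bar u$ is optimal.
\end{thm}
\begin{proof}
We have $\hat H\le H^1(\cdot,\bar u,k)$, with equality at $\bar x$. So the convex function $\hat H$ is finite and continuous, and $\emptyset\ne\partial\hat H(\bar x)\subset\Gamma(t,k)$. In the first case $\Gamma(t,k)=\{a\}$. In the second, $\hat H=H^1(\cdot,\bar u,k)$. Either way $a\in\partial\hat H(\bar x)$. For any admissible $(u,x)$ with $y(0)\in Q$, convexity and \eqref{dual} give
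\begin{align*}
J(u)-J(\bar u)&\ge E\int_0^T[l(x,u)-l(\bar x,\bar u)]dt-\la\gamma,y(0)-\bar y(0)\ra\\
&=E\int_0^T\big[H^1(x,u,k)-H^1(\bar x,\bar u,k)-\la a,x-\bar x\ra\big]dt\ge0.\qedhere
\end{align*}
\end{proof}

\section{Applications in nonsmooth BLQ problems}

We add nonsmooth terms to the BLQ problem of \cite{TZ}. Let $Q=\R^n$, $\phi(y)=\la\mathsf My,y\ra$ and
\[
f=\mathsf A(t)x+\mathsf D(t)\big(u+F(t,x)\big),\qquad l=\la\mathsf G(t)x,x\ra+g(t,x)+\la\mathsf N(t)u,u\ra.
\]

\begin{ass}\label{lq}
The operators $\mathsf A,\mathsf D,\mathsf G,\mathsf N$ are predictable and uniformly bounded. The operators $\mathsf M,\mathsf G,\mathsf N$ are symmetric, and $\mathsf N$ is uniformly positive. The maps $F$ and $g$, with values in $\R^m$ and $\R$, are predictable, uniformly Lipschitz in $x$, and zero at $x=0$.
\end{ass}

The stochastic Hamilton system now consists of the state equation and
\begin{equation}\label{ham}
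\begin{cases}
k(t)=-2\mathsf My(0)-\I_0^t(a),\\
a\in2\mathsf Gx-\mathsf A^*k+\partial\big(g-\la\mathsf D^*k,F\ra\big)(x),\\
u\in\operatorname*{arg\,min}_{v\in U}\big\{\la\mathsf Nv,v\ra-\la\mathsf D^*k,v\ra\big\}.
\end{cases}
\end{equation}

\begin{thm}
Let Assumption \ref{lq} hold, and let the noise be arbitrary.

(i) If $U=\R^m$, every optimal pair satisfies \eqref{ham} for some $(k,a)\in\mathcal S^2\times\mathcal L^2$. In particular, $u(t)=\frac12\mathsf N(t)^{-1}\mathsf D(t)^*k(t-)$ a.e.

(ii) Suppose that $F=0$, $g$ is convex in $x$, and $\mathsf M,\mathsf G\ge0$. Then, for any nonempty Borel set $U$, an admissible pair is optimal if and only if it satisfies \eqref{ham} for some $(k,a)\in\mathcal S^2\times\mathcal L^2$.
\end{thm}
\begin{proof}
We may take $\lambda=1$. In (i), $\K(t)=\{\kappa:\mathsf D^*\kappa=2\mathsf Nu(t)\}$. For $\kappa,\kappa'\in\K(t)$ the function $\la\kappa-\kappa',f\ra=\la\kappa-\kappa',\mathsf Ax\ra$ is linear. So case (a) of Theorem \ref{main}(ii) applies, although $F$ need be neither differentiable nor convex. In (ii), necessity is Corollary \ref{tz}, and sufficiency is the second case of Theorem \ref{suff}.
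\end{proof}

\end{document}
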